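# Canonical Factorization of Tensor Networks with Loops: Order-Free Recovery for MERA and an Exponential Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor decomposition is in canonical form when all factors but one are orthonormal. For the Tucker and tensor train formats, Qin, Wakin and Zhu proved that Riemannian gradient descent (RGD) on such factors converges linearly, with a basin and a rate that depend polynomially on the tensor order $N$. They remarked that the same should hold for other tensor networks in canonical form. We ask what the canonical form actually guarantees once the network has loops.

By itself it gives no polynomial guarantee. We construct a ladder network with bounded ranks, well-conditioned bonds and locally unique factors on which RGD is exponentially slow in $N$. For the multiscale entanglement renormalization ansatz (MERA), however, the dependence on $N$ can disappear entirely. Under conditions on single factors and adjacent pairs, which random factors of large bond dimension $\chi$ satisfy with high probability, the least-squares Hessian has condition number $2+O(\chi^{-1/3})$ modulo rotations. RGD then contracts by $\frac13+O(\chi^{-1/3})$ per step within distance $\chi^{-4}$ of the target, for every $N$. Order-free guarantees also hold for general losses and for Gaussian sensing with a nearly linear number of measurements.

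## 1 Introduction

Tensor networks describe a tensor of high order through many small factors. The Tucker and tensor train (TT) formats are networks on trees, where orthonormality of the factors is only a normalization. In networks with loops it is a real restriction, and it defines two standard models of many-body physics: MERA [2] and isometric tensor network states [3].

**Canonical networks.** Take a directed acyclic graph with a single source $o$, the root, and attach $N$ open legs to its vertices. Each edge and open leg carries a Euclidean space. The factor $Z_v$ at a vertex $v$ is a matrix whose columns are indexed by the incoming edges and whose rows are indexed by the outgoing edges and open legs. In particular, $Z_o$ is a vector. Contracting the edges gives an order-$N$ tensor $[Z]$.

The tuple $Z$ is *canonical* if $Z_v^\top Z_v=I$ for all $v\ne o$. Inserting $RR^\top$ on an edge, with $R$ orthogonal, preserves both this property and $[Z]$. We call compositions of these changes *rotations*.

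**MERA.** The binary MERA with $T$ layers has rings $s=0,\dots,T$. Ring $s$ consists of $2^{s+3}$ cyclically ordered sites, each a copy of $\mathbb R^\chi$. The root is a tensor on ring $0$, and layer $s$ maps ring $s-1$ to ring $s$ in two steps:

1. An *isometry* $w\in\mathbb R^{\chi^2\times\chi}$ splits each site $i$ into the legs $2i,2i+1$.
2. An orthogonal *disentangler* $u\in\mathbb R^{\chi^2\times\chi^2}$ acts on each pair $2i+1,2i+2$.

Factors at different positions are separate variables. The order is $N=2^{T+3}$, and the number of independent loops grows linearly with $N$.

**Factorization approach.** Given a loss $h$ with minimizer $X^\star=[Z^\star]$, we consider
$$\min_{Z\text{ canonical}}H(Z)=h([Z]).\tag{1}$$

**Limitation of existing works.** The analysis of (1) by Qin, Wakin and Zhu [1] compares factors through the column spaces of unfoldings. A column space determines a factor up to an orthogonal transformation of its whole input. On a tree, that transformation is a rotation. At a vertex with two incoming edges it can couple the two edges, and the argument stops. Section 2.4 of [1] nevertheless states, without proof, that the guarantees remain polynomial in $N$ for tensor networks in canonical form.

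### 1.1 Our contribution

We show that this statement is false in general, and that a stronger one holds for typical MERA of large bond dimension.

**Theorem 1** (informal version).

1. *For a random MERA with bond dimension $\chi\ge C(\log N)^{3/4}$, RGD converges linearly with a basin and a rate independent of $N$. If the target repeats one random isometry and one random disentangler, a large constant $\chi$ suffices for all $N$.*
2. *There are canonical networks with ranks at most $7$, bounded bond condition numbers and locally unique factors, on which RGD admits no local linear rate that is polynomial in $N$.*

For the first part, we regard each layer as one large isometry and rotate entire rings so that the perturbations of different layers become orthogonal. These ring rotations are not symmetries of the format. Their generators, however, are sums of local terms that stay square-summable across positions and scales. This controls the Jacobian and the second-order remainder with no loss in $N$.

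### 1.2 Related work

Riemannian methods for MERA were developed and tested by Hauru, Van Damme and Haegeman [4]. Barthel and Miao [5] analyzed gradient variances at random MERA, which does not bound the smallest nonzero Hessian eigenvalue. Páez-Velasco [6] describes the gauge freedom and quotient geometry of several network families. Landon-Cardinal and Poulin [7] reconstruct MERA states by a layerwise procedure with a heuristic search for the disentanglers. We know of no earlier convergence rate for RGD on MERA with controlled dependence on $N$.

| Format | Squared basin radius in terms of $N$ | Iterations per digit in terms of $N$ |
|---|---|---|
| Tucker [1] | $\Omega(N^{-4})$ | $O(N^3)$ |
| TT [1] | $\Omega(N^{-3})$ | $O(N^2)$ |
| Regular MERA (Theorems 3, 4) | $\Omega(1)$ | $O(1)$ |
| Ladder (Theorem 5) | any | $2^{\Omega(N)}$ |

Several of our tools are borrowed. Three-site causal cones and ascending maps are standard for MERA [2, 8]. Orthogonalizing tangent vectors by a gauge condition is standard for TT [9]. That random channels contract traceless matrices is the quantum expander phenomenon [10], and our comparison of Haar and Gaussian matrices adapts an argument of Pisier [11].

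**Notation:** $\|Y\|$ and $\|Y\|_F$ are the spectral and Frobenius norms. Tensors are treated as vectors. For a matrix with $k$ columns, $|Y|=\|Y\|_F/\sqrt k$, so that $|Y\otimes I|=|Y|$. An operator on some legs acts as the identity on the others. For $A\in\mathbb R^{\chi\times\chi}$ we write $A_1=A\otimes I$ and $A_2=I\otimes A$, and $\operatorname{tr}_i$ is the partial trace over leg $i$. The *Gram matrix* of a tensor on a set of legs is $MM^\top$, where $M$ is the unfolding whose rows are indexed by those legs.

The constants $c$, $C$ and those in $O(\cdot)$ are absolute. All statements about MERA assume that $\chi$ exceeds an absolute constant, and use
$$\varepsilon=\chi^{-1/3}.$$

## 2 Local Convergence of Riemannian Gradient Descent for MERA

### 2.1 Riemannian gradient descent

Let $\gamma_v$ be the reciprocal of the number of columns of $Z_v$. These weights play the role of the balancing parameter $\gamma$ in [1]. They define an inner product $\langle\cdot,\cdot\rangle_\gamma$ on tuples, with $\|D\|_\gamma^2=\sum_v|D_v|^2$.

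A tuple $D$ is tangent at $Z$ if $Z_v^\top D_v$ is skew for every $v\neq o$. Let $J_Z$ be the differential of $Z\mapsto[Z]$ on the tangent space. The Riemannian gradient is $\operatorname{grad}H=J_Z^*\nabla h([Z])$. Its $v$-th block is the tangent projection of $\gamma_v^{-1}\nabla_{Z_v}H$. The RGD update is
$$Z^+=\operatorname{Retr}(Z-\mu\operatorname{grad}H),\tag{2}$$
where $\operatorname{Retr}$ replaces each non-root block by its polar factor. By [12, Lemma 1], applied to each block,
$$\|\operatorname{Retr}(Z+D)-Z'\|_\gamma\le\|Z+D-Z'\|_\gamma\tag{3}$$
for every tangent $D$ and canonical $Z'$.

The *rotation space* $\mathcal N_Z$ is spanned by the tuples that insert a skew matrix $\Omega$ at one end of an edge and $-\Omega$ at the other. It lies in the kernel of $J_Z$. We refer to adding such a tuple as *moving $\Omega$ across the edge*.

### 2.2 Regular factors

**Definition 1.** A canonical MERA is *$\eta$-regular* if the following hold for its isometries $w$, its disentanglers $u$, and $i,j\in\{1,2\}$.

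**(R1)** For all traceless $A,B$ of unit Frobenius norm,
$$|\langle A_iw,wB\rangle|\le\eta,\qquad|\langle A_1w,B_2w\rangle|\le\eta,\qquad\chi^{-1/2}|\langle A_iu,uB_j\rangle|\le\eta.$$

**(R2)** $\|\operatorname{tr}_i(ww^\top)-I\|\le\eta$. Moreover, if $u$ receives the second output of $w$, then
$$\Theta=\operatorname{tr}_3\big[(I\otimes u)(ww^\top\otimes I)(I\otimes u)^\top\big]$$
satisfies $\|\Theta-I\|\le\eta$. The mirror condition holds for the first output.

**(R3)** The Gram matrix $\rho$ of the root on any three sites satisfies $\|\chi^3\rho-I\|\le\eta$.

Each condition is a singular value bound involving at most two factors, and each is invariant under rotations.

**Theorem 2.** *Draw the root uniformly from the unit sphere and the other factors from Haar measure, all independently. The MERA is $\varepsilon$-regular with probability at least $1-CNe^{-c\chi^{4/3}}$. If instead one Haar isometry and one independent Haar disentangler are used at every position, then with probability at least $1-Ce^{-c\chi^{4/3}}$ the MERA is $\varepsilon$-regular for all $T$ simultaneously.*

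The proof is in Appendix D.

### 2.3 Distance measure

Let $\operatorname{dist}(Z,Z^\star)$ be the minimum of $\|Z-Z'\|_\gamma$ over all rotations $Z'$ of $Z^\star$. The pair is *aligned* if $Z'=Z^\star$ attains the minimum. Two lemmas, proved in Appendices B and C, relate this distance to the tensor error.

**Lemma 1.** *If $Z$ is $2\varepsilon$-regular, then every tangent $D\perp\mathcal N_Z$ satisfies*
$$(1-C\varepsilon)\|D\|_\gamma^2\le\|J_ZD\|_F^2\le(2+C\varepsilon)\|D\|_\gamma^2.$$
*Both constants are attained up to $O(\varepsilon)$.*

For $h(X)=\frac12\|X-X^\star\|_F^2$, the Hessian of $H$ at $Z^\star$ is $J_{Z^\star}^*J_{Z^\star}$. Its condition number modulo rotations is therefore $2+O(\varepsilon)$.

**Lemma 2.** *Let $Z^\star$ be $\varepsilon$-regular. Let $Z$ be canonical and aligned with $Z^\star$, with $d=\operatorname{dist}(Z,Z^\star)\le\chi^{-4}$. Let $\Delta$ be the projection of $Z-Z^\star$ onto the tangent space at $Z$. Then $Z$ is $2\varepsilon$-regular, $\Delta\perp\mathcal N_Z$, and*
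$$\|Z-Z^\star-\Delta\|_\gamma\le\chi d^2,\qquad\|[Z]-X^\star-J_Z\Delta\|_F\le C\chi^3d^2.\tag{4}$$

Since $\chi^3d\le\varepsilon$, the two lemmas give
$$(1-C\varepsilon)d^2\le\|[Z]-X^\star\|_F^2\le(2+C\varepsilon)d^2.\tag{5}$$

### 2.4 Riemannian regularity condition and convergence analysis

Following [1], $H$ satisfies the Riemannian regularity condition $\operatorname{RRC}(a_1,a_2,a_3)$, with positive parameters, if every aligned $Z$ with $d^2\le a_1$ obeys
$$\langle Z-Z^\star,\operatorname{grad}H\rangle_\gamma\ge a_2d^2+a_3\|\operatorname{grad}H\|_\gamma^2.$$
Squaring and expanding (3) then gives, as in [1, Theorem 2],
$$\operatorname{dist}^2(Z^+,Z^\star)\le(1-2a_2\mu)d^2\qquad(0<\mu\le2a_3).\tag{6}$$

We use the same class of losses as [1]. We assume $\nabla h(X^\star)=0$ and the restricted correlated gradient condition
$$\langle\nabla h(X),X-X^\star\rangle\ge\alpha\|X-X^\star\|_F^2+\beta\|\nabla h(X)\|_F^2\tag{7}$$
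for all $X=[Z]$ with $\operatorname{dist}(Z,Z^\star)\le\chi^{-4}$. By Cauchy–Schwarz, $\alpha\beta\le\frac14$.

**Theorem 3.** *Let $Z^\star$ be an $\varepsilon$-regular MERA of any order $N$.*

1. *Under (7), $H$ satisfies $\operatorname{RRC}(\alpha\beta\chi^{-8},\alpha/2,\beta/5)$. Thus, if $\operatorname{dist}^2(Z^{(0)},Z^\star)\le\alpha\beta\chi^{-8}$ and $0<\mu\le2\beta/5$, then*
$$\operatorname{dist}^2(Z^{(t)},Z^\star)\le(1-\alpha\mu)^t\operatorname{dist}^2(Z^{(0)},Z^\star).$$
2. *If $h(X)=\frac12\|X-X^\star\|_F^2$, $\mu=\frac23$ and $\operatorname{dist}(Z^{(0)},Z^\star)\le\chi^{-4}$, then*
$$\operatorname{dist}(Z^{(t)},Z^\star)\le\left(\tfrac13+C\varepsilon\right)^t\operatorname{dist}(Z^{(0)},Z^\star).$$

*Proof.* Put $g=\|\nabla h([Z])\|_F$. By (4), (5) and (7),
$$\begin{aligned}\langle Z-Z^\star,\operatorname{grad}H\rangle_\gamma=\langle J_Z\Delta,\nabla h([Z])\rangle
&\ge\tfrac34\alpha d^2+\beta g^2-C\chi^3d^2g\\
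&\ge\tfrac34\alpha d^2+\tfrac\beta2g^2-C\chi^6d^4/\beta.\end{aligned}$$
The subtracted term is at most $\alpha d^2/4$ when $d^2\le\alpha\beta\chi^{-8}$. Lemma 1 gives $\|\operatorname{grad}H\|_\gamma^2\le\frac52g^2$. This proves the first part.

For the second part, (3) and (4) give
$$\|Z^+-Z^\star\|_\gamma\le\|(I-\tfrac23J_Z^*J_Z)\Delta\|_\gamma+C\varepsilon d.$$
The operator $J_Z^*J_Z$ preserves $\mathcal N_Z^\perp$, and its spectrum there lies in $[1-C\varepsilon,2+C\varepsilon]$. The right side is therefore at most $(\frac13+C\varepsilon)d$, and we iterate. ∎

## 3 Application in Tensor Sensing

Let $\mathcal M$ be an $m\times\chi^N$ matrix with independent Gaussian entries of mean zero and variance $1/m$, and let
$$h(X)=\tfrac12\|\mathcal M(X-X^\star)\|^2.$$
The full gradient of this loss has norm of order $\sqrt{\chi^N/m}\,\|X-X^\star\|_F$ when $m\ll\chi^N$. We therefore bypass (7) and use Lemmas 1 and 2 directly. Let $P=\chi^8+(N-8)(\chi^4+\chi^3)$ be the number of entries in the factors.

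**Theorem 4.** *Fix an $\varepsilon$-regular $Z^\star$ and let $m\ge CP\log(N\chi)$. With probability at least $1-Ce^{-cm}$, $H$ satisfies $\operatorname{RRC}(\chi^{-8},\frac16,\frac1{10})$. On this event, from every start within distance $\chi^{-4}$, each RGD step with $\mu=\frac15$ multiplies the squared distance by at most $\frac{14}{15}$.*

The proof is in Appendix E.

## 4 A Canonical Network with Exponentially Slow Convergence

Consider a ladder with vertices $p_0,\dots,p_L$ and $q_0,\dots,q_L$. It has rails $p_k\to p_{k+1}$ and $q_k\to q_{k+1}$, and rungs $p_k\to q_k$. Each vertex has one open leg, so $N=2L+2$. This is an isometric tensor network on a $2\times(L+1)$ grid with root $p_0$.

The upper rail has basis labels $\{0,1,2\}$, and the lower rail is $\mathbb R^2$. Rung $0$ has labels $\{0,1,2\}$, and the other rungs have labels $\{-4,\dots,2\}$. The upper factors are
$$Z_{p_k}e_x=\frac1{\sqrt3}\sum_{y=0}^2\underbrace{e_{(x,y)}}_{\text{open}}\otimes\underbrace{e_y}_{\text{rail}}\otimes\underbrace{e_{y-2x}}_{\text{rung}}.$$
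At $p_0$ we fix $x=0$, and at $p_L$ we omit the rail output.

Let $R(\theta)$ be the planar rotation by $\theta$, and let $\omega=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. The lower factors are
$$Z_{q_0}e_\ell=e_\ell\otimes(I\otimes R(\theta\ell))\omega,\qquad Z_{q_k}(e_\ell\otimes z)=e_\ell\otimes R(\theta2^{-k}\ell)z\quad(k\ge1).$$
In each output, the last copy of $\mathbb R^2$ is the rail and the rest is the open leg. At $q_L$ the whole output is open. Denote this canonical tuple by $Z^\theta$, and put $Z^\star=Z^0$.

**Theorem 5.** *For this target and $h(X)=\frac12\|X-X^\star\|_F^2$, the following hold.*

1. *For each non-root vertex, contract the vertices preceding it in any topological order. The Gram matrix on its incoming edges has spectrum in $[\frac1{18},1]$. Moreover, $\ker J_{Z^\star}=\mathcal N_{Z^\star}$, so the factors are locally unique up to rotation.*
2. *If $\operatorname{RRC}(a_1,a_2,a_3)$ holds, however small $a_1$ is, then $a_2\le C\sqrt N\,2^{-N/2}$.*
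3. *Suppose that, for some $A\ge1$ and $\lambda\in(0,1)$, RGD with step $\mu$ satisfies*
$$\|[Z^{(t)}]-X^\star\|_F\le A(1-\lambda)^t\|[Z^{(0)}]-X^\star\|_F$$
*for all $t$ and all starts in some neighborhood of $Z^\star$. Then $\mu A/\lambda\ge c\,2^{N/2}/\sqrt N$.*

The proof is in Appendix F. The rungs carry the digits $\ell_k=y_k-2y_{k-1}$ of a redundant binary expansion, and
$$\sum_{k=0}^L2^{-k}\ell_k=2^{-L}y_L\qquad(y_{-1}=0).\tag{8}$$
The first lower factors thus turn the rail by angles of order $\theta$, while the total angle is exponentially small.

## 5 Conclusion

For networks with loops, orthonormal factors and well-conditioned bonds do not ensure a polynomial convergence rate. For MERA, the local conditions of Definition 1 ensure a basin and a rate that do not depend on the order at all.

Our positive results are local and require a large bond dimension, and we do not construct an initialization. The ladder target is specially chosen. Whether random targets on some network of bounded ranks can be exponentially ill-conditioned remains open.

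## Appendix A. Technical tools used in the proofs

In Appendices A and B, $Z$ is $2\varepsilon$-regular. Write layer $s$ as $W_s=U_sS_s$, where $S_s$ is the tensor product of its isometries and $U_s$ is that of its disentanglers. Put $\psi_0=Z_o$ and $\psi_s=W_s\psi_{s-1}$.

A *triple* is a set of three consecutive sites. If $Y$ acts on the triple centered at $j$ in ring $s$, then $W_s^\top YW_s$ acts on the triple centered at $\lfloor j/2\rfloor$ in ring $s-1$. Denote this *ascending map* by $\mathcal A$. It is unital and completely positive, and it preserves skewness. Let $\tau(A)=\chi^{-1}\operatorname{tr}(A)I$. Norms of maps between matrix spaces are those induced by $|\cdot|$.

**Lemma 3.** *Every ascending map satisfies $\|\mathcal A-\tau^{\otimes3}\|\le C\varepsilon$.*

*Proof.* Define $\mathcal E_i(A)=w^\top A_iw$ and $\mathcal B(A)=\chi^{-1}\operatorname{tr}_2(u^\top A_1u)$. Both maps are unital. Then
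$$\|\mathcal E_i-\tau\|\le C\varepsilon,\qquad\|\mathcal B-\tau\|\le C\varepsilon/\sqrt\chi.\tag{9}$$
Indeed, for traceless $A$, (R1) controls the traceless parts of the outputs, (R2) controls the trace of $\mathcal E_i(A)$, and $\mathcal B(A)$ is traceless. The bound on $\mathcal B$ also holds for the other choices of legs.

By symmetry, consider the triple $(2i-1,2i,2i+1)$. One disentangler lies inside it. Let $\mathcal U$ be conjugation by that disentangler. Let $w$ be the isometry at site $i$, and $u$ the disentangler on $(2i+1,2i+2)$. Then
$$\mathcal A=(\mathcal E_2'\otimes\mathrm{id}\otimes\mathcal E_1'')(\mathrm{id}\otimes\mathcal G)\,\mathcal U,\tag{10}$$
where primes refer to the isometries at sites $i-1$ and $i+1$, and
$$\mathcal G(Y)=V^\top(Y\otimes I)V,\qquad V=(I\otimes u)(w\otimes I).$$
Since $\mathcal G(Y)^\top\mathcal G(Y)\preceq\mathcal G(Y^\top Y)$ and $\mathcal G^*(I)=\Theta$, we have $\|\mathcal G\|^2\le1+2\varepsilon$. We may therefore replace the two outer maps in (10) by $\tau$ at a cost of $O(\varepsilon)$.

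Next,
$$(\mathrm{id}\otimes\tau)\mathcal G(Y)=\big(w^\top(\mathrm{id}\otimes\mathcal B)(Y)\,w\big)\otimes I.$$
For every $E$ we have $|w^\top Ew|\le\sqrt\chi\,|E|$. By (9), replacing $\mathcal B$ by $\tau$ costs $O(\varepsilon)|Y|$. The expression becomes $\mathcal E_1(\chi^{-1}\operatorname{tr}_2Y)\otimes I$, which is within $O(\varepsilon)|Y|$ of $(\tau\otimes\tau)(Y)$. Finally, $\tau^{\otimes3}\mathcal U=\tau^{\otimes3}$. ∎

**Lemma 4.** *For every linear map $Y$ whose input is at most three consecutive sites of ring $s$, we have $\|Y\psi_s\|=(1+O(\varepsilon))|Y|$.*

*Proof.* Let $\varrho$ be $\chi^3$ times the Gram matrix of $\psi_s$ on a triple. We show that $\|\varrho-I\|\le C\varepsilon$.

These matrices pass from one ring to the next through the positive, trace-preserving maps $\mathcal A^*$. By (10) and (R2),
$$(1-2\varepsilon)^3I\preceq\mathcal A^*(I)\preceq(1+2\varepsilon)^3I.$$
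Together with (R3), this settles $s\le10$.

For $s>10$, write the corresponding matrix ten rings earlier as $zI+E$. Here $z=\|Z_o\|^2=1+O(\varepsilon)$, the matrix $E$ is traceless, and $\|E\|_F\le z\chi^3=z\varepsilon^{-9}$. After ten steps the image of $zI$ is $I+O(\varepsilon)$ in spectral norm. By Lemma 3, the image of $E$ has Frobenius norm at most $(C\varepsilon)^{10}z\varepsilon^{-9}=O(\varepsilon)$. ∎

We also use the following fact. If each vector $x_j$ is orthogonal to all but $O(1)$ of the others, then
$$\Big\|\sum_jx_j\Big\|^2\le C\sum_j\|x_j\|^2.\tag{11}$$

Fix a layer and drop its index. For a set $I_j$ of its isometries, let $\Pi_{I_j}$ be the product of the commuting projectors $ww^\top$ with $w\in I_j$. Call $\sum_jY_j$ a *local sum* if each $Y_j$ acts on the outputs of a set $I_j$ of at most three consecutive isometries, and each isometry belongs to $O(1)$ of these sets.

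For any $\phi$, the vector $(I-SS^\top)Y_jS\phi$ is annihilated by $\Pi_{I_j}$ and fixed by $ww^\top$ for $w\notin I_j$. Disjoint sets therefore give orthogonal vectors, and (11) yields
$$\Big\|(I-SS^\top)\sum_jY_jS\phi\Big\|^2\le C\sum_j\|Y_jS\phi\|^2.\tag{12}$$

## Appendix B. Proof of Lemma 1

Write an arbitrary tangent tuple as
$$D_w=H_w+w\Omega_w,\qquad D_u=u\Omega_u,$$
where $w^\top H_w=0$ and the $\Omega$'s are skew. Put $K_w=H_ww^\top-wH_w^\top$. Then $K_ww=H_w$ and $w^\top K_ww=0$.

**Orthogonalizing the layers.** Set $M_T=0$. For $s=T,\dots,1$, define the skew operators
$$O_s=U_s^\top M_sU_s+\sum_u\Omega_u+\sum_wK_w,\qquad M_{s-1}=S_s^\top O_sS_s+\sum_w\Omega_w,\tag{13}$$
where the sums run over layer $s$. Also put $E_s=U_s(I-S_sS_s^\top)O_sS_s$.

Let $\dot\psi_s$ be the derivative of $\psi_s$ in the direction $D$. The product rule gives
$$\dot\psi_s+M_s\psi_s=W_s(\dot\psi_{s-1}+M_{s-1}\psi_{s-1})+E_s\psi_{s-1}.$$
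With $V_s=W_T\cdots W_{s+1}$, it follows that
$$J_ZD=V_0(D_o+M_0\psi_0)+\sum_{s=1}^TV_sE_s\psi_{s-1}.\tag{14}$$
Because $W_s^\top E_s=0$, the maps $V_0,V_1E_1,\dots,V_TE_T$ have mutually orthogonal ranges.

**Bounding the propagated terms.** Write $M_s=\sum_w\Omega_w+\Gamma_s$, where the sum runs over layer $s+1$. Then $\Gamma_T=0$ and
$$\Gamma_{s-1}=W_s^\top\Big(M_s+\sum_uu\Omega_uu^\top\Big)W_s.$$
By induction, $\Gamma_s=\sum_j\Gamma_{s,j}$, with $\Gamma_{s,j}$ skew and supported on the triple centered at $j$.

Let $g_s^2=\sum_j|\Gamma_{s,j}|^2$, and let $d_s$ be the $\gamma$-norm of the part of $D$ in layer $s$, with $d_{T+1}=0$. Skew matrices are traceless, and exactly two triples ascend to each triple. Lemma 3 therefore gives
$$g_{s-1}\le C\varepsilon(g_s+d_s+d_{s+1}).$$
Squaring, summing and absorbing the $g_s$ terms, we get
$$\sum_sg_s^2\le C\varepsilon^2\|D\|_\gamma^2.\tag{15}$$
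By (12), Lemma 4 and the orthogonality in (14), the terms of (14) that involve the $\Gamma_s$ have total norm $O(\varepsilon)\|D\|_\gamma$. At the root, where there are only eight triples, we use the triangle inequality in place of (12).

**Evaluating the remaining terms.** Let $w',w''$ be the isometries that receive the outputs of $u$, and define
$$\widehat\Omega_u=\Omega_u+u^\top(\Omega_{w'}\otimes I+I\otimes\Omega_{w''})u,\qquad\widehat D_o=D_o+\sum_{w\text{ in layer }1}\Omega_w\psi_0.$$
In the last layer, $\widehat\Omega_u=\Omega_u$. After the $\Gamma_s$ are removed from (14), the root term is $V_0\widehat D_o$ and $O_s$ is replaced by $\widehat O_s=\sum_u\widehat\Omega_u+\sum_wK_w$.

Decompose orthogonally
$$\widehat\Omega_u=\Xi_u+B\otimes I+I\otimes B',$$
where $B,B'$ are skew and both partial traces of $\Xi_u$ vanish. Each of $B,B'$ acts on an output of an isometry in the same layer. Let $B^{w,1},B^{w,2}$ be the two matrices acting on the outputs of $w$, and set
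$$\widehat H_w=H_w+(I-ww^\top)(B^{w,1}\otimes I+I\otimes B^{w,2})w.$$

The operator $(I-S_sS_s^\top)\widehat O_sS_s$ is a sum of two kinds of terms:

- For each isometry $w$, the factor $w$ of $S_s$ is replaced by $\widehat H_w$.
- For each disentangler $u$ with parents $w,\tilde w$, the factor $w\otimes\tilde w$ is replaced by $(I-\Pi\otimes\tilde\Pi)\Xi_u(w\otimes\tilde w)$, where $\Pi=ww^\top$ and $\tilde\Pi=\tilde w\tilde w^\top$.

By (R2), $|\Xi_u(w\otimes\tilde w)|=(1+O(\varepsilon))|\Xi_u|$. Since $(\tau\otimes\mathrm{id})\Xi_u=0$, (9) and (R2) give
$$|(\Pi\otimes I)\Xi_u(w\otimes\tilde w)|=|(\mathcal E_2\otimes\mathrm{id})(\Xi_u)(I\otimes\tilde w)|\le C\varepsilon|\Xi_u|,$$
and likewise for $I\otimes\tilde\Pi$. We may thus replace $I-\Pi\otimes\tilde\Pi$ by $(I-\Pi)\otimes(I-\tilde\Pi)$, and the resulting local map has norm $(1+O(\varepsilon))|\Xi_u|$. Discarded pieces from disjoint pairs of isometries are orthogonal. By (11) and Lemma 4, their total norm is $O(\varepsilon)\|D\|_\gamma$.

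The surviving terms of a layer lie in distinct joint eigenspaces of its projectors $ww^\top$, so they are exactly orthogonal. Applying Lemma 4 to each, we obtain
$$\|J_ZD\|_F=\|\widehat D\|_\gamma+O(\varepsilon)\|D\|_\gamma,\qquad\widehat D=(\widehat D_o,\{\widehat H_w\},\{u\Xi_u\}).\tag{16}$$

**Lower bound.** Starting from $D$, move each $\Omega_w$ to the parent of $w$. Then move each $B^{w,i}$ from its disentangler to $w$. The resulting tuple differs from $\widehat D$ only by the blocks $w\,(\mathcal E_1(B^{w,1})+\mathcal E_2(B^{w,2}))$. By (9), $\widehat D$ is within $O(\varepsilon)\|D\|_\gamma$ of $D+\mathcal N_Z$. If $D\perp\mathcal N_Z$, then $\|\widehat D\|_\gamma\ge(1-C\varepsilon)\|D\|_\gamma$.

**Upper bound.** Use a superscript $\circ$ for the components obtained by decomposing $\Omega_u$ in place of $\widehat\Omega_u$. By (9), the families $\{B^{w,i}\}$ and $\{B^{w,i,\circ}\}$ differ by $O(\varepsilon)\|D\|_\gamma$ in $\ell_2$ norm. The inequality $|x+y|^2\le2|x|^2+2|y|^2$ gives
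$$\begin{aligned}
|\Xi_u|^2&\le2\big(|\Xi_u^\circ|^2+|\Omega_{w'}|^2+|\Omega_{w''}|^2\big),\\
|\widehat H_w|^2&\le(2+C\varepsilon)\big(|H_w|^2+|B^{w,1}|^2+|B^{w,2}|^2\big),\\
|\widehat D_o|^2&\le(2+C\varepsilon)\Big(|D_o|^2+\sum_{w\text{ in layer }1}|\Omega_w|^2\Big).
\end{aligned}$$
The second line uses (R2) and the middle condition of (R1). The third uses (R3). Each orthogonal component of $D$ is counted once, so $\|\widehat D\|_\gamma^2\le(2+C\varepsilon)\|D\|_\gamma^2$.

**Sharpness.** Scaling the root is orthogonal to $\mathcal N_Z$ and gives the ratio $1$. Inserting the same skew $\Omega$ at both ends of a root edge gives $\|D\|_\gamma^2=(2+O(\varepsilon))|\Omega|^2$ and $\|J_ZD\|_F^2=(4+O(\varepsilon))|\Omega|^2$. Projecting onto $\mathcal N_Z^\perp$ can only increase this ratio. ∎

## Appendix C. Proof of Lemma 2

Each non-root factor of $Z$ is within $\chi d$ of its target in Frobenius norm, and the root is within $d$. Every quantity bounded in Definition 1 therefore changes by at most $C\chi^3d\le\varepsilon$. Hence $Z$ is $2\varepsilon$-regular.

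Rotations are isometries, so $Z$ is also a closest point of its own orbit to $Z^\star$. This gives $\Delta\perp\mathcal N_Z$. For $v\ne o$, the normal component of $Z_v-Z_v^\star$ is
$$\tfrac12Z_v(Z_v-Z_v^\star)^\top(Z_v-Z_v^\star),\tag{17}$$
which proves the first bound in (4).

For a tangent $D$ at $Z$, let $Z(D)$ have the factors
$$Z_o+D_o,\qquad e^{K_w}we^{\Omega_w},\qquad ue^{\Omega_u}.$$
We will show that
$$\|[Z(D)]-[Z]-J_ZD\|_F\le C\chi^3\|D\|_\gamma^2\qquad\text{if }\|D\|_\gamma\le\chi^{-3/2}.\tag{18}$$

Let $b_s^2$ be the sum of the squared spectral norms of the local terms of $M_s$ and $M_{s-1}$, and of the matrices $\Omega_u,K_w,\Omega_w$ of layer $s$. Each acts on at most three legs, so (15) gives
$$b^2:=|D_o|^2+\sum_sb_s^2\le C\chi^3\|D\|_\gamma^2\le C.$$
By (12), $\|E_s\|\le Cb_s$.

**One layer.** Let $W_s(D)$ be layer $s$ of $Z(D)$. Consider the isometry
$$F_s=e^{M_s}W_s(D)e^{-M_{s-1}}=U_s\,e^{U_s^\top M_sU_s}e^{\sum\Omega_u}e^{\sum K_w}\,S_s\,e^{\sum\Omega_w}e^{-M_{s-1}}.$$
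For skew $A,B$ we have $\|e^Ae^B-e^{A+B}\|\le\frac12\|AB-BA\|$. Each local term above fails to commute with only $O(1)$ others, so all relevant commutators have norm $O(b_s^2)$. Consequently,
$$\|F_s-U_sf(1)\|\le Cb_s^2,\qquad f(t)=e^{tO_s}S_se^{-tS_s^\top O_sS_s}.$$

Write $O_s=\sum_jY_j$ as a local sum, and put $\delta_j(Q)=Y_jQ-QS_s^\top Y_jS_s$. For every $t$,
$$\|f''(t)\|=\Big\|\sum_{j,k}\delta_j\delta_k(S_s)\Big\|.$$
Pairs with $I_j\cap I_k\ne\emptyset$ contribute at most $\sum4\|Y_j\|\|Y_k\|\le Cb_s^2$. For the other pairs,
$$\delta_j\delta_k(S_s)=(I-\Pi_{I_j})Y_j\,(I-\Pi_{I_k})Y_k\,S_s.$$
Two such operators have orthogonal ranges whenever one index set of either pair is disjoint from both sets of the other pair. Each range is thus orthogonal to all but $O(1)$ of the others. By (11), these pairs contribute at most $C(\sum_{j,k}\|Y_j\|^2\|Y_k\|^2)^{1/2}\le Cb_s^2$.

Since $U_sf(0)=W_s$ and $U_sf'(0)=E_s$, Taylor's formula gives
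$$F_s=W_s+E_s+R_s,\qquad\|R_s\|\le Cb_s^2.$$

**All layers.** Put $\phi_0=e^{M_0}(Z_o+D_o)$ and $\phi_s=F_s\phi_{s-1}$. Then $\phi_T=[Z(D)]$ and $\|\phi_s\|=\|\phi_0\|\le C$. Ring $0$ has eight sites, so $\|M_0\|\le Cb$ and
$$\phi_0=\psi_0+D_o+M_0\psi_0+O(b^2).$$
Unrolling the recursion,
$$\phi_s-\psi_s=W_s\cdots W_1(\phi_0-\psi_0)+\sum_{r\le s}W_s\cdots W_{r+1}(E_r+R_r)\phi_{r-1}.$$
The terms containing the $E_r$ are mutually orthogonal. Hence $\|\phi_s-\psi_s\|\le Cb$ for every $s$. Taking $s=T$, subtracting (14) and using orthogonality once more,
$$\|\phi_T-\psi_T-J_ZD\|\le Cb^2+\Big(\sum_s\|E_s\|^2\|\phi_{s-1}-\psi_{s-1}\|^2\Big)^{1/2}\le Cb^2.$$
This proves (18).

**Reaching the target.** We choose $D$ with $Z(D)=Z^\star$. Take $D_o=Z_o^\star-Z_o$ and $\Omega_u=\log(u^\top u^\star)$.

For an isometry, let $e^{K_w}$ be the rotation through the principal angles that carries the range of $w$ to that of $w^\star$. The singular values of $H_w$ are these angles, so $\|H_w\|_F\le\frac\pi2\|w-w^\star\|_F$. Then $w^\star=e^{K_w}wR$ for an orthogonal $R$ with $\|R-I\|_F\le C\|w-w^\star\|_F$. Take $\Omega_w=\log R$.

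Thus $\|D\|_\gamma\le Cd$. Expanding the exponentials gives $\|Z^\star-Z-D\|_\gamma\le C\chi d^2$, and hence $\|D+\Delta\|_\gamma\le C\chi d^2$. The second bound in (4) follows from (18) and Lemma 1. ∎

## Appendix D. Proof of Theorem 2

We use three published estimates.

- If $Y_l$ are independent centered $n\times n$ matrices, then by [13, Theorem I],
$$\mathbb E\Big\|\sum_lY_l\Big\|\le C\log(2n)\Big(\sqrt v+\big(\mathbb E\max_l\|Y_l\|^2\big)^{1/2}\Big),\tag{19}$$
where $v=\max\{\|\sum\mathbb EY_lY_l^\top\|,\|\sum\mathbb EY_l^\top Y_l\|\}$.
- On either component of the orthogonal group $\mathrm O(n)$, $n\ge3$, a function that is $2$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ [14, Theorem 5.17].
- For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [15, Theorem II.13].

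The last estimate proves (R3), because the root is a normalized Gaussian tensor whose relevant unfoldings have size $\chi^3\times\chi^5$.

**Comparison with Gaussian matrices.** For $k\in\{\chi,\chi^2\}$, let $G$ be a $\chi^2\times k$ matrix with independent centered Gaussian entries of variance $\chi^{-2}$. In the polar decomposition $G=VQ$, the factor $V$ is Haar distributed and independent of $Q$. Also $\mathbb EQ^2=I$, so
$$VV^\top=\mathbb E[GG^\top\mid V].\tag{20}$$

By orthogonal invariance, $\mathbb E[QYQ]=aY+bY^\top$ for traceless $Y$, where $a=\mathbb EQ_{11}Q_{22}$ and $b=\mathbb EQ_{12}^2\le1/(k-1)$. We have $k\le\mathbb E[\|Q\|\operatorname{tr}Q]$ and $\mathbb E\|Q\|^2\le C$, so $\mathbb E(\operatorname{tr}Q)^2\ge ck^2$. Since $k(k-1)a\ge\mathbb E(\operatorname{tr}Q)^2-k$, it follows that $a\ge c$. Therefore, for traceless $Y$,
$$VYV^\top=\mathbb E[G\widetilde YG^\top\mid V],\qquad\widetilde Y=\frac{aY-bY^\top}{a^2-b^2},\tag{21}$$
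and both coefficients in $\widetilde Y$ are $O(1)$.

**Conditions on one factor.** Apply (21) to the first and third forms in (R1), and (20) to the second. In each case the Gaussian form is $\sum_{l=1}^k\langle A,G_lB'G_l^\top\rangle$. Here the $G_l$ are independent $\chi\times\chi$ slices of $G$, and $B'$ is traceless with $\|B'\|_F\le C$. Note that $\mathbb E[G_lB'G_l^\top]=0$.

By Jensen's inequality, (19) and $\mathbb E\|G_l\|^4\le C\chi^{-2}$, the expected supremum of each form is at most
$$C\,\mathbb E\Big\|\sum_l\big(G_l\otimes G_l-\mathbb E[G_l\otimes G_l]\big)\Big\|\le C\frac{\sqrt k}{\chi}\log\chi.$$
With the normalizations in (R1), all three suprema have mean $O(\chi^{-1/2}\log\chi)=o(\varepsilon)$. They are $2$-Lipschitz, because
$$\|A_iwB\|_F\le1,\qquad\|(A\otimes B)w\|_F\le1,\qquad\|A_iuB_j\|_F\le\sqrt\chi.$$
Regard $w$ as the first $\chi$ columns of a Haar matrix in $\mathrm O(\chi^2)$. Conditioning on a component at most doubles a nonnegative mean. Concentration then gives (R1) with failure probability $Ce^{-c\chi^2\varepsilon^2}$ per factor.

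By (20), $\mathbb E\|\operatorname{tr}_iww^\top-I\|\le\mathbb E\|\operatorname{tr}_iGG^\top-I\|\le C\chi^{-1/2}$. For a matrix $M$ with fewer rows than columns, put $\varphi(M)=\max_j|\sigma_j(M)-1|$. This function is $1$-Lipschitz in spectral norm, and
$$\varphi(M)\le\|MM^\top-I\|\le\varphi(M)(2+\varphi(M)).$$
Applying concentration to $\varphi$ of a flattening of $w$ gives $\|\operatorname{tr}_iww^\top-I\|\le\varepsilon/100$, with failure probability of the same form.

**Condition on a pair.** Fix such a $w$. Write $\Pi=ww^\top=\chi^{-1}(\operatorname{tr}_2\Pi)\otimes I+\Pi_0$, so that $\operatorname{tr}_2\Pi_0=0$. The first summand contributes $(\operatorname{tr}_2\Pi)\otimes I$ to $\Theta$. By (21), applied blockwise, the second contributes the conditional expectation, given $u$, of
$$\sum_{l=1}^{\chi^2}Y_l,\qquad Y_l=(I\otimes G_l)Y(I\otimes G_l)^\top.$$
Here $Y$ is a combination, with bounded coefficients, of $\Pi_0$ and its partial transpose on leg $2$. In particular, $Y$ is symmetric and $\operatorname{tr}_2Y=0$, so the $Y_l$ are centered.

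Partial transposition on leg $2$ does not change $\operatorname{tr}_2$ of a square, and $\operatorname{tr}_2\Pi_0^2\preceq\operatorname{tr}_2\Pi$. Hence $\|\operatorname{tr}_2Y^2\|\le C$ and $\|Y\|\le\|Y\|_F\le C\sqrt\chi$. By orthogonal invariance of $G_l$,
$$\mathbb EY_l^2\preceq\mathbb E\big[\|G_l\|^2(I\otimes G_l)Y^2(I\otimes G_l)^\top\big]=\frac{\mathbb E[\|G_l\|^2\|G_l\|_F^2]}{\chi^2}(\operatorname{tr}_2Y^2)\otimes I\preceq C\chi^{-3}I.$$
Also $\mathbb E\max_l\|Y_l\|^2\le C\chi\,\mathbb E\max_l\|G_l\|^4\le C/\chi$. Now (19) gives
$$\mathbb E_u\|\Theta-I\|\le\varepsilon/100+C\chi^{-1/2}\log\chi.$$

We have $\Theta=MM^\top$ with
$$M_{(a,b),(i,c,c')}=\sum_{b'}w(a,b';i)\,u(b,c;b',c').$$
For a unit vector $x$, viewed as a $\chi\times\chi$ matrix, the contraction of $x$ with the rows of $M$ is a contraction of $u$ with $(x^\top\otimes I)w$. The latter has spectral norm at most $1$. Thus $\varphi(M)$ is $1$-Lipschitz in $u$, and concentration proves the rest of (R2).

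A union bound finishes the proof. There are $O(N)$ conditions for independent factors and $O(1)$ for repeated factors. ∎

## Appendix E. Proof of Theorem 4

For arbitrary factors $Y$ we have $\|[Y]\|_F\le\prod_v\|Y_v\|$. Call this product the *weight* of $[Y]$.

There are fewer than $2N$ factors. Take a $1/(4N)$-net of the spectral unit ball of each. The product net has at most $(CN)^P$ points, and with probability at least $1-Ce^{-cm}$ we have $\|\mathcal M[Y]\|\le2$ on all of them. By multilinearity, the supremum $\sigma$ over the product of the balls satisfies $\sigma\le2+\sigma/2$. Hence
$$\|\mathcal M[Y]\|\le4\prod_v\|Y_v\|\quad\text{for all }Y.\tag{22}$$

By rotating $Z$, we may keep $Z^\star$ fixed and assume that the pair is aligned. Put $r=[Z]-X^\star-J_Z\Delta$. Consider all pairs $(Z,E)$ with $Z$ aligned, $d\le\chi^{-4}$ and $E$ a unit tangent vector. They have a $\nu$-net of size at most $(C/\nu)^{2P}$, where we take $\nu=(N\chi)^{-6}$. With probability at least $1-Ce^{-cm}$, $\mathcal M$ preserves the norms of $J_ZE$ and $r$ within a factor $1\pm0.1$ on this net.

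Moving $(Z,E)$ by at most $\nu$ changes either tensor by a sum of $O(N^2)$ network tensors of weight $O(\chi^2\nu)$. This follows by telescoping and (17). By (22), the two norm estimates extend to all pairs with additive error $C(N\chi)^{-4}$. Lemmas 1 and 2 then give
$$\|\mathcal MJ_Z\|\le2,\qquad\|\mathcal MJ_Z\Delta\|\ge\tfrac34d.$$

If $d\ge(N\chi)^{-3}$, then (4) also gives $\|\mathcal Mr\|\le d/10$. For smaller $d$, telescope twice and use (17) to write $r$ as a sum of $O(N^2)$ network tensors of weight $O(\chi^2d^2)$. Then (22) gives the same bound.

Let $y=\mathcal M([Z]-X^\star)$. We have $\|y\|\ge0.65d$ and $\|\operatorname{grad}H\|_\gamma\le2\|y\|$. Therefore
$$\langle Z-Z^\star,\operatorname{grad}H\rangle_\gamma=\langle y-\mathcal Mr,y\rangle\ge0.8\|y\|^2\ge\tfrac16d^2+\tfrac1{10}\|\operatorname{grad}H\|_\gamma^2.$$
∎

## Appendix F. Proof of Theorem 5

**Gram matrices.** The digits $y_k$ are independent, uniform and recorded on open legs. The Gram matrices of the upper rail edges and of the rungs are therefore diagonal, with entries at least $1/9$. At $\theta=0$, the lower rail carries half of $\omega$, in a tensor product with the remaining legs. This gives the bound $1/18$.

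**Kernel of the Jacobian.** Place $p_k$ at level $k$ and $q_k$ at level $k+1$. Let $\psi_t$ be the contraction of the target up to level $t$, and suppose that $J_{Z^\star}D=0$. We remove $D$ level by level, by adding elements of $\mathcal N_{Z^\star}$.

Assume that $D$ vanishes on all levels greater than $t\ge1$. Those levels act isometrically, so $\dot\psi_t=0$. For $v$ at level $t$, apply $I-Z_v^\star Z_v^{\star\top}$ to this equation. Only the term containing $D_v$ survives. The incoming Gram matrix is invertible, so $D_v=Z_v^\star\Omega$, with $\Omega$ skew. If $v$ has one incoming edge, move $\Omega$ to its parent.

It remains to treat $v=q_k$ with $k=t-1\ge1$. Undoing level $t$ gives $\dot\psi_k+\Omega\psi_k=0$. Apply $I-\Pi$, where $\Pi=Z_{p_k}^\star Z_{p_k}^{\star\top}$. The input of $p_k$ and the lower rail entering $q_k$ have joint Gram matrix $I/6$. Hence
$$((I-\Pi)\otimes I_2)\big(D_{p_k}\otimes I_2+\Omega(Z_{p_k}^\star\otimes I_2)\big)=0.$$

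Expand $\Omega=\sum_{j=0}^3C_j\otimes\sigma_j$, where $\sigma_0=I_2$ and $\sigma_1,\sigma_2,\sigma_3$ form a basis of traceless $2\times2$ matrices, each symmetric or skew. Then $C_j^\top=\pm C_j$, and $(I-\Pi)C_j\Pi=0$ for $j\ge1$. So these $C_j$ commute with $\Pi$.

Since $C_j$ acts only on the rung, it also commutes with the blocks $\frac13e_{y-2x}e_{y'-2x}^\top$ of $\Pi$. The label sets $\{0,1,2\}$, $\{-2,-1,0\}$ and $\{-4,-3,-2\}$ overlap in a chain, so these blocks generate all $7\times7$ matrices. Thus $C_1,C_2,C_3$ are scalar, and $\Omega$ is a sum of skew matrices on the two incoming edges. Move both to the parents.

At the end only $D_o$ remains, and it must vanish. Thus $\ker J_{Z^\star}=\mathcal N_{Z^\star}$. For aligned $Z$ close enough to $Z^\star$, Taylor's formula gives $\|[Z]-X^\star\|_F\ge c_N\operatorname{dist}(Z,Z^\star)$ with some $c_N>0$. This proves local uniqueness.

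**A nearly flat direction.** Let $0<\theta\le1$. By (8),
$$\|[Z^\theta]-X^\star\|_F\le2^{1-L}\theta,$$
and clearly $\|Z^\theta-Z^\star\|_\gamma\le C\theta$.

Unfold the factor at $q_0$ so that its two copies of $\mathbb R^2$ index the columns. For every rotation of $Z^\star$, this unfolding has rank one. For $Z^\theta$, it contains two unit rows with inner product $\cos\theta$. Its second singular value is therefore at least $\sqrt{1-\cos\theta}\ge\theta/2$. Since $\gamma_{q_0}=1/3$,
$$\operatorname{dist}(Z^\theta,Z^\star)\ge\theta/4.$$

**Consequences for RGD.** All dimensions are bounded, so whenever $\|Z_o\|\le2$,
$$\|\operatorname{grad}H\|_\gamma\le C\sqrt N\,\|[Z]-X^\star\|_F.$$
The RRC implies $a_2d\le\|\operatorname{grad}H\|_\gamma$. Applying this at $Z^\theta$ for small $\theta$ proves part 2.

For part 3, start at $Z^\theta$ with $\theta$ sufficiently small. Then $\|Z_o^{(t)}\|=\|[Z^{(t)}]\|_F\le2$ for all $t$. By (3), each step has length at most $\mu\|\operatorname{grad}H\|_\gamma$. The whole trajectory thus has length at most
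$$C\sqrt N\,\mu A\,2^{-L}\theta/\lambda.$$
It converges to a factorization of $X^\star$, and this limit tends to $Z^\star$ as $\theta\to0$. By local uniqueness, the limit is a rotation of $Z^\star$. The trajectory therefore has length at least $\theta/4$, which proves the claim. ∎
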